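# Learning Theory in the Arithmetic Hierarchy: From Finite Transducers to c.e. Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beros proved that, for uniformly computably enumerable families, finite learnability is $\Sigma^0_3$-complete, learnability in the limit is $\Sigma^0_4$-complete, and behaviorally correct and anomalous learnability are $\Sigma^0_5$-complete. He asked whether these problems can be classified on other natural classes of families. We classify them below every c.e. set $C$, his theorem being the case $C=\emptyset'$. Anomalous learnability is $\Sigma^{0,C}_4$-complete. Behaviorally correct learnability is $\Pi^0_4$-complete if $C$ is computable and $\Sigma^0_5$-complete otherwise. We also find the exact complexities for families given by a finite transducer, by a linear grammar, or by a $\Sigma^0_n$ set of indices. Along the way we show that Angluin's tell-tale condition implies behaviorally correct learnability for every uniformly c.e. subfamily of a uniformly computable family.

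---

In Gold's model [12], a machine reads an enumeration of a computably enumerable (c.e.) set and issues codes for c.e. sets as hypotheses. TxtEx-learning requires the hypotheses to converge to one correct code. TxtFin-learning requires the first hypothesis to be correct. TxtBC-learning allows the code to keep changing, provided it is eventually always correct. TxtEx$^*$-learning requires convergence but tolerates finitely many errors in the set coded.

Beros [4] determined how hard it is to decide whether a uniformly c.e. (u.c.e.) family is learnable in each of these senses. Later work treats vacillatory criteria [5] and teaching models [6], again for u.c.e. families. The question that closes [4] is whether the classification can be carried out for other natural classes. Much of learning theory concerns decidable languages with simple descriptions, and a lower bound for arbitrary u.c.e. families need not apply to those.

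We answer this question for classes on both sides of the u.c.e. families. We also treat Angluin's tell-tale condition, TT, which characterizes TxtEx-learnability by learners that need not be computable. The classes are specified in Definition 1.6.

**Main Theorem.** *Let $C$ be any noncomputable c.e. set and let $n\ge1$. Each problem is complete at the level shown.*

| Presentation | TxtFin | TxtEx | TxtBC | TxtEx$^*$ | TT |
|---|---|---|---|---|---|
| finite transducer | $\Pi^0_2$ | $\Pi^0_3$ | $\Pi^0_3$ | $\Pi^0_3$ | $\Pi^0_3$ |
| linear grammar; uniformly computable family; u.c.e. subfamily of one | $\Sigma^0_3$ | $\Sigma^0_4$ | $\Pi^0_4$ | $\Sigma^0_4$ | $\Pi^0_4$ |
| u.c.e. family of computable sets | $\Sigma^0_3$ | $\Sigma^0_4$ | $\Sigma^0_5$ | $\Sigma^0_4$ | $\Pi^0_4$ |
| u.c.e. family of sets computable from $C$, uniformly or not | $\Sigma^0_3$ | $\Sigma^0_4$ | $\Sigma^0_5$ | $\Sigma^{0,C}_4$ | $\Pi^{0,C}_4$ |
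| $\Sigma^0_n$ set of c.e. indices | $\Sigma^0_{\max(3,n+1)}$ | $\Sigma^0_{\max(4,n+1)}$ | $\Sigma^0_{\max(5,n+1)}$ | $\Sigma^0_{\max(5,n+1)}$ | $\Pi^0_{\max(5,n+2)}$ |

The four completeness theorems of [4] are the first four entries of the fourth row at $C=\emptyset'$. Three of their lower bounds are strengthened here. Those for TxtFin and TxtEx hold for families described by a single linear context-free grammar. That for TxtBC holds for families of computable sets, uniformly computable in any prescribed nonzero c.e. degree. The lower bound for TxtEx$^*$ holds below $C$ exactly when $C$ is high$_3$.

The closest earlier work on restricted classes gives characterizations of learnability. Angluin [1] treated TxtEx for uniformly computable families. Baliga, Case and Jain [3] showed that TxtBC and TT coincide on such families, a result that Theorem 4.1 extends. Lange, Grieser and Zeugmann [17] studied anomalies in that setting, and Jain, Luo and Stephan [14] characterized learnability for families given by synchronous automata. From [4] we borrow the plan of joining subfamilies that each defeat one learner, and the idea of forcing a TxtBC-learner to commit to an unseen element.

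## 1. Preliminaries

Our computability notation follows Soare [18]. A number $e$ codes the u.c.e. family of sets $L_i=\{x:\langle i,x\rangle\in W_e\}$. We write $\mathbb N^{[k]}=\{\langle k,x\rangle:x\in\mathbb N\}$, and $A=^*B$ if $A\triangle B$ is finite. When the members of a family are created at stages of a construction, we index them by those stages and fill unused indices with a fixed member.

A *text* for $L$ is an infinite sequence of numbers and pause symbols whose content is $L$. Pauses make no difference for nonempty sets, and all our reductions produce families of nonempty sets. A string is *over* $L$ if its content lies in $L$. Strings are ordered by a fixed computable coding.

**Definition 1.1.** A *learner* is a total computable function on strings. It learns $L$ under one of the following criteria if, on every text for $L$, its outputs behave as indicated.

1. TxtFin: finitely many symbols ? are followed by one code for $L$, repeated forever.
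2. TxtEx: they converge to a code for $L$.
3. TxtBC: almost all of them are codes for $L$.
4. TxtEx$^*$: they converge to an $e$ with $W_e=^*L$.

A family is learnable if one learner learns all its members.

By the usual device of delaying partial machines, each criterion has an effective list $M_0,M_1,\dots$ of learners such that every learnable family is learned by one of them.

A string $\sigma$ over $L$ *stabilizes* $M$ on $L$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $L$. A finite $D\subseteq L$ is a *tell-tale* for $L$ in $\mathcal F$ if every $L'\in\mathcal F$ with $D\subseteq L'\subseteq L$ equals $L$. It is a *$*$-tell-tale* if every such $L'$ satisfies $L'=^*L$. A family satisfies TT if all its members have tell-tales. A member with only finitely many subsets in the family always has one.

The next facts are standard; see [1, 8, 15].

**Theorem 1.2.**

1. *If $M$ TxtEx-learns (TxtEx$^*$-learns) $L$, then some string stabilizes $M$ on $L$. Every such string $\sigma$ satisfies $W_{M(\sigma)}=L$ (respectively, $W_{M(\sigma)}=^*L$).*
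2. *If $M$ TxtBC-learns $L$, then some $\sigma$ over $L$ satisfies $W_{M(\sigma\tau)}=L$ for all $\tau$ over $L$.*
3. *TxtBC-learnable families satisfy TT. Members of TxtEx$^*$-learnable families have $*$-tell-tales.*
4. *Finite families of c.e. sets are TxtEx-learnable.*

**Theorem 1.3** (Doskoč and Kötzing [10], following an idea of Jain). *Every TxtBC-learnable family has a TxtBC-learner whose output depends only on the content and length of its input.*

For every oracle $X$, the sets $\mathrm{FIN}^X=\{e:W^X_e\text{ is finite}\}$ and $\mathrm{COF}^X=\{e:W^X_e\text{ is cofinite}\}$ are $\Sigma^{0,X}_2$-complete and $\Sigma^{0,X}_3$-complete under computable reductions [18]. Applying the second fact to $X^{(k-1)}$ gives the following. If $k\ge1$ and $Q$ is $\Sigma^{0,X}_k$-complete, then every $\Sigma^{0,X}_{k+2}$ predicate has the form
$$P(e)\iff(\forall^\infty n)\ g(e,n)\in Q,\qquad g\text{ computable}.\tag{1}$$

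The *sum* of families $\mathcal F_b$ consists of the sets $\{\langle b,0\rangle\}\cup\{\langle b,x+1\rangle:x\in L\}$ with $L\in\mathcal F_b$. A sum satisfies TT exactly when every summand does. By translating data and hypotheses, we obtain effectively from $M$ and $b$ a learner $M^b$ that learns $\mathcal F_b$ whenever $M$ learns the sum. The translation does not depend on the summands.

**Lemma 1.4.** *Fix one of the four criteria and a set $Q$. Suppose that to each program $M$ for a learner and each number $q$ we assign a family $\mathcal F_{M,q}$ such that:*

- (a) *$\mathcal F_{M,q}$ is learnable;*
- (b) *if $q\notin Q$, then $M$ does not learn $\mathcal F_{M,q}$;*
- (c) *a learner $N_{M,q}$, obtained effectively from $M$ and $q$, learns $\mathcal F_{M,q}$ whenever $q\in Q$.*

*Let $(q_n)$ be computable. The sum of the families $\mathcal F_{M_m^b,\,q_n}$, over all $b=\langle n,m\rangle$ with $m\le n$, is learnable if and only if $q_n\in Q$ for almost all $n$.*

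*Proof.* Suppose $q_n\notin Q$ infinitely often. Given $m$, choose such an $n\ge m$ and let $b=\langle n,m\rangle$. By (b), $M_m^b$ fails on summand $b$, so $M_m$ fails on the sum.

Otherwise (c) supplies learners uniformly for all but finitely many summands, and (a) supplies learners for the rest. A learner for the sum reads $b$ from the first datum and runs the appropriate one. ∎

The next lemma turns an enumeration relative to $C$ into a c.e. set computable from $C$.

**Lemma 1.5.** *Let $C$ be c.e. There are sets $Y_q$, uniformly c.e. and uniformly computable from $C$, such that $\mathbb N^{[k]}\setminus Y_q$ has one element if $k\in W_q^C$ and is empty otherwise.*

*Proof.* Leave $\langle k,s\rangle$ out of $Y_q$ exactly when:

- $\Phi^{C_s}_{q,s}(k)$ converges, say with use $u$;
- there is no $s'<s$ at which $\Phi^{C_{s'}}_{q,s'}(k)$ converges with use $u$ and $C_{s'}{\upharpoonright}u=C_s{\upharpoonright}u$;
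- $C_s{\upharpoonright}u=C{\upharpoonright}u$.

The first two conditions are decidable. The third is co-c.e. and decidable from $C$. Together they say that $s$ is the first stage at which the true computation appears. ∎

**Definition 1.6.** We consider the following classes of presentations.

1. RAT: nondeterministic finite transducers $R$. The family consists of the output sets $R(w)$, as $w$ ranges over all input words.
2. LIN: linear context-free grammars $G$ over an alphabet $\Sigma\cup\{\diamond\}$, with $\diamond\notin\Sigma$. The family consists of the sets $\{y\in\Sigma^*:w\diamond y\in L(G)\}$ for $w\in\Sigma^*$.
3. DEC: total programs deciding the relation $x\in L_i$.
4. BND: codes of u.c.e. families that are subfamilies of some uniformly computable family.
5. UNI$(C)$: codes $e$ with $W_e\le_T C$.
6. MEM$(C)$: codes of u.c.e. families each of whose members is computable from $C$.
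7. AR$_n$: indices of $\Sigma^0_n$ sets $S$. The family is $\{W_i:i\in S\}$.

A property has a *$\Gamma$ description* on a class if some $\Gamma$ predicate agrees with it on that class. It is *$\Gamma$-hard* there if every $\Gamma$ predicate reduces to it by a computable function with values in the class. It is *$\Gamma$-complete* if both hold.

For example, BND includes the codes of all u.c.e. families of primitive recursive sets. There are effective translations
$$\mathrm{LIN}\to\mathrm{DEC}\to\mathrm{UNI}(\emptyset)\to\mathrm{BND}\to\mathrm{MEM}(\emptyset)\to\mathrm{MEM}(C)\to\mathrm{AR}_1\to\mathrm{AR}_n,$$
and $\mathrm{UNI}(\emptyset)\to\mathrm{UNI}(C)\to\mathrm{MEM}(C)$. Lower bounds pass along the arrows, and descriptions pass against them.

## 2. TxtFin-Learning

The description from [4] carries over to arithmetic families. The lower bound needs a new construction, since membership must now be decidable.

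**Theorem 2.1.** *TxtFin-learnability has a $\Sigma^0_{\max(3,n+1)}$ description on $\mathrm{AR}_n$.*

*Proof.* The family is learnable if and only if there is an $m$ such that, for each $i\in S$:

- some $\sigma$ over $W_i$ has $M_m(\sigma)\ne{?}$, and
- every such $\sigma$ has $W_{M_m(\sigma)}=W_i$.

Necessity is immediate. For sufficiency, search the strings over the data received until $M_m$ makes a hypothesis on one of them, and keep that hypothesis. The two conditions are $\Pi^0_2$, which gives the bound. ∎

**Theorem 2.2.** *TxtFin-learnability is $\Sigma^0_3$-hard on $\mathrm{DEC}$.*

*Proof.* We apply Lemma 1.4 with $Q=\emptyset'$. Let $A$ be the set of even numbers and let $\rho_t=(0,2,\dots,2t-2)$. The family $\mathcal F_{M,q}$ contains $A$. If there is a $t$ with $M(\rho_t)\neq{?}$ and $q\notin Q_t$, take the least one and add
$$B=\mathrm{content}(\rho_t)\cup\{1\}.$$
This family is decidable uniformly in $M$ and $q$.

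If $B$ is absent, the family is a singleton. If it is present, a learner waits for $1$ or $2t$. This gives (a).

If $q\notin Q$, then either $M$ makes no hypothesis on the increasing text for $A$, or it commits to one hypothesis for both $A$ and $B$. This gives (b).

For (c), wait until $q$ enters $Q$. At that point it is known whether $B$ exists and what $t$ is, so proceed as in (a). Now use (1). ∎

## 3. TxtEx-Learning

We use the classical search for a least stabilizing string [8, 11]. Write $\mathrm{st}_M(L)$ for that string when it exists. For finite $D$, let $\mathrm{st}_M(D,t)$ be the least $\sigma$ over $D$ such that $M(\sigma\tau)=M(\sigma)$ whenever $\tau$ is over $D$ and $|\sigma\tau|\le t$. This function is total and computable, since long strings qualify vacuously.

Suppose finite sets $D_t$ increase to $L$. A fixed string qualifies for almost all $t$ if it stabilizes $M$ on $L$, and for only finitely many $t$ otherwise. Thus $\mathrm{st}_M(D_t,t)$ converges to $\mathrm{st}_M(L)$ whenever the latter exists. Moreover, the relation $\mathrm{st}_{M_m}(W_i)=\sigma$ is $\Delta^0_2$.

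**Theorem 3.1.** *On $\mathrm{AR}_n$, TxtEx-learnability has a $\Sigma^0_{\max(4,n+1)}$ description and TxtEx$^*$-learnability has a $\Sigma^0_{\max(5,n+1)}$ description.*

*Proof.* The family is TxtEx-learnable if and only if there is an $m$ such that, for each $i\in S$, the string $\sigma=\mathrm{st}_{M_m}(W_i)$ exists and $W_{M_m(\sigma)}=W_i$. Necessity follows from Theorem 1.2. For sufficiency, output $M_m(\mathrm{st}_{M_m}(D,t))$ on input with content $D$ and length $t$.

Existence of $\sigma$ is $\Sigma^0_2$. The assertion that every $\sigma$ equal to $\mathrm{st}_{M_m}(W_i)$ gives a correct hypothesis is $\Pi^0_2$. This proves the first bound. With $=^*$ in place of equality, the condition on $i$ is $\Sigma^0_3$, which proves the second. ∎

The following construction is in the spirit of Angluin's example separating TT from TxtEx [1]. We use it again in Section 5.

**Lemma 3.2.** *From a learner $M$, a decision procedure for a set $V$, and a code for a c.e. set $U\subseteq V$, one can effectively obtain a u.c.e. family with the following properties.*

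1. *It is uniformly computable from $U$ and is TxtEx-learnable.*
2. *It consists of $V\oplus\emptyset$ and finite variants of $U\oplus\emptyset$.*
3. *If $V\setminus U$ is infinite, then $M$ does not TxtEx$^*$-learn it.*

*Proof.* Put $V_s=V\cap[0,s)$ and $\sigma_s=\mathrm{st}_M(V_s\oplus\emptyset,s)$. Call $s$ a *change* if $s=0$ or $\sigma_s\neq\sigma_{s-1}$. The family consists of $A=V\oplus\emptyset$ and, for each change $s$, the set
$$B_s=(U\cup V_s)\oplus T_s.$$
Here $T_s=\{u\}$ if $u$ is the next change after $s$, and $T_s=\emptyset$ if there is none. The sets $T_s$ are uniformly decidable, so the effectivity claims and property 2 hold.

An odd datum $2u+1$ determines the member effectively. At most two members contain no odd number, and Theorem 1.2 provides a learner for those. Hence the family is TxtEx-learnable.

Suppose $M$ TxtEx$^*$-learns the family. Then $\sigma_s$ converges to a string stabilizing $M$ on $A$, so there is a last change $s$. We have $\mathrm{content}(\sigma_s)\subseteq B_s\subseteq A$, so $\sigma_s$ also stabilizes $M$ on $B_s$. Thus $A=^*W_{M(\sigma_s)}=^*B_s$, and $V\setminus U$ is finite. ∎

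**Theorem 3.3.** *TxtEx-learnability and TxtEx$^*$-learnability are $\Sigma^0_4$-hard on $\mathrm{DEC}$.*

*Proof.* Let $Q=\mathrm{FIN}$. Obtain $\mathcal F_{M,q}$ from Lemma 3.2 with $U=\emptyset$ and $V=\{s:W_{q,s+1}\neq W_{q,s}\}$. Conditions (a) and (b) of Lemma 1.4 hold for both criteria. If $q\in Q$, all members are finite, so the learner that outputs a canonical code for its data gives (c). Now use (1). ∎

## 4. TxtBC-Learning

We begin by extending the theorem of Baliga, Case and Jain [3], which is the case $\mathcal F=\mathcal R$ below. The difficulty is that membership of a set from $\mathcal R$ in $\mathcal F$ is in general $\Sigma^0_3$. We replace it with a weaker test that still preserves tell-tales. The rule for choosing among candidates is adapted from the critical languages of Kleinberg and Mullainathan [16].

**Theorem 4.1.** *Let $\mathcal F$ be u.c.e. and let $\mathcal R$ be uniformly computable. There is a learner that TxtBC-learns every $L\in\mathcal F\cap\mathcal R$ having a tell-tale in $\mathcal F$. In particular, TxtBC-learnability and TT coincide on $\mathrm{BND}$.*

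*Proof.* Write $\mathcal F=\{L_j\}$ and $\mathcal R=\{R_k\}$. For $p=\langle j,k\rangle$, put $K_p=R_k$. Say that $p$ is

- *admitted by stage $t$* if $R_k\cap[0,p]\subseteq L_{j,t}$;
- *refuted by stage $s$* if $L_{j,s}\not\subseteq R_k$.

On input with content $D$ and length $t$, define for each $s$
$$P_s=\{p\le t: D\subseteq K_p,\ p\text{ is admitted by }t\text{ and not refuted by }s\}.$$
Call $p\in P_s$ *$s$-critical* if $K_p\cap[0,s]\subseteq K_{p'}$ for all $p'<p$ in $P_s$. If $P_s$ is nonempty, its least element is $s$-critical, and we let $p(s)$ be its greatest $s$-critical element. The learner outputs a code for
$$H=\bigcup_{s:\,P_s\ne\emptyset}\bigl(K_{p(s)}\cap[0,s]\bigr).$$

Let $L=L_j=R_k$ have the tell-tale $D_0$. Put $r=\langle j,k\rangle$ and $b=\max(D_0\cup\{r\})$. Every sufficiently long initial segment of a text for $L$ satisfies:

- (i) $D_0\subseteq D$, $r\le t$, and $r$ is admitted by stage $t$;
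- (ii) for every $p\le b$, if $D\subseteq K_p$ then $L\subseteq K_p$.

Fix such an input. The index $r$ is never refuted, so it belongs to every $P_s$. By (ii), it is always $s$-critical. Therefore $p(s)\ge r$, and $K_{p(s)}\cap[0,s]\subseteq K_r=L$. This proves $H\subseteq L$.

The finite sets $P_s$ decrease with $s$. Once they are constant, the sets of critical indices also decrease. Hence $p(s)$ has a final value $p=\langle j',k'\rangle$. This index is admitted and never refuted, and $K_p\subseteq H\subseteq L$.

If $p\le b$, then $K_p=L$ by (ii). If $p>b$, then
$$D_0\subseteq K_p\cap[0,p]\subseteq L_{j'}\subseteq K_p\subseteq L.$$
The tell-tale property gives $L_{j'}=L$, so again $K_p=L$. Thus $H=L$. ∎

**Theorem 4.2.**

1. *TT has a $\Pi^{0,C}_4$ description on $\mathrm{MEM}(C)$. Consequently TxtBC-learnability has a $\Pi^0_4$ description on $\mathrm{BND}$.*
2. *On $\mathrm{AR}_n$, TT has a $\Pi^0_{\max(5,n+2)}$ description and TxtBC-learnability has a $\Sigma^0_{\max(5,n+1)}$ description.*

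*Proof.* On $\mathrm{MEM}(C)$, TT is equivalent to
$$(\forall i,c)\Bigl[\Phi^C_c=\chi_{L_i}\to(\exists\text{ finite }D\subseteq L_i)(\forall j)\bigl(D\subseteq L_j\subseteq L_i\to L_i\subseteq L_j\bigr)\Bigr].$$
The antecedent is $\Pi^{0,C}_2$. Under it, $L_j\subseteq L_i$ may be replaced by the $\Pi^{0,C}_1$ statement that no $x\in L_j$ has $\Phi^C_c(x){\downarrow}=0$. The consequent then becomes $\Sigma^{0,C}_3$. With Theorem 4.1, this proves part 1.

On $\mathrm{AR}_n$, the statement that $D$ is a tell-tale for $W_i$ is $\Pi^0_{\max(3,n)}$. Prefixing $(\forall i\in S)(\exists D)$ gives the bound for TT.

Finally, TxtBC-learnability is equivalent to the existence of a total computable $h$ such that, for all $i\in S$,
$$(\exists\sigma\text{ over }W_i)(\forall\tau\text{ over }W_i)\quad W_{h(\mathrm{content}(\sigma\tau),\,|\sigma\tau|)}=W_i.$$
Necessity follows from Theorems 1.3 and 1.2. For sufficiency, output $h(\mathrm{content}(\rho),2|\rho|)$ on input $\rho$. Once $|\rho|\ge|\sigma|$ and $\mathrm{content}(\rho)\supseteq\mathrm{content}(\sigma)$, this hypothesis is correct: take $\tau$ to be $\rho$ padded with pauses. The displayed condition is $\Sigma^0_3$, and the bound follows. ∎

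We turn to lower bounds, starting with the tell-tale condition.

**Theorem 4.3.** *For every c.e. set $C$, TT is $\Pi^{0,C}_4$-hard on $\mathrm{UNI}(C)$. Both TT and TxtBC-learnability are $\Pi^0_4$-hard on $\mathrm{DEC}$.*

*Proof.* Take $Y_q$ from Lemma 1.5, and let $Y_{q,k}$ be its finite approximation at stage $k$. Let $\mathcal F_q$ consist of
$$A=\mathbb N\oplus Y_q,\qquad B_k=[0,k]\oplus\bigl(Y_{q,k}\cup\mathbb N^{[k]}\bigr)\quad(k\in\mathbb N).$$
These families are uniformly c.e. and uniformly computable from $C$. Each $B_k$ has only finitely many subsets in $\mathcal F_q$, so it has a tell-tale.

No $B_k$ equals $A$, and each finite subset of $A$ lies in almost every $B_k$. Hence $A$ has a tell-tale exactly when $B_k\subseteq A$ for only finitely many $k$. By Lemma 1.5, $B_k\subseteq A$ if and only if $k\notin W^C_q$. So $\mathcal F_q$ satisfies TT if and only if $q\in\mathrm{COF}^C$.

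Write a $\Pi^{0,C}_4$ predicate as $(\forall b)\,g(e,b)\in\mathrm{COF}^C$, and map $e$ to the sum of the families $\mathcal F_{g(e,b)}$. For $C=\emptyset$ the construction supplies a decision procedure, and Theorem 4.1 applies. ∎

We now show that any noncomputable c.e. oracle restores the $\Sigma^0_5$ lower bound. As in [4], we wait for the learner to include an element it has not seen. Here each attempt uses its own column, and its result is used only when $C$ permits it, in the sense of simple permitting [18]. An auxiliary set $H_k$ records the elements of the column that another learner can safely include.

**Lemma 4.4.** *Let $C$ be a noncomputable c.e. set. There are families $\mathcal F_{M,q}$ satisfying (a)–(c) of Lemma 1.4 for TxtBC and $Q=\mathrm{COF}$. They are u.c.e. and computable from $C$, uniformly in $M$ and $q$, and all their members are computable.*

*Proof.* Put $z(k,y)=2\langle k,y\rangle$ and $Z_k=\{z(k,y):y\in\mathbb N\}$. Odd numbers serve as tags. We build a growing string $\sigma$, and $A$ is the set of numbers that ever appear in it.

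Attempts $0,1,2,\dots$ are opened in order, and exactly one is open at the end of each stage. When attempt $k$ is opened, we record the current $\sigma$ as $\rho_k$ and create
$$B_k=\mathrm{content}(\rho_k)\cup Z_k.$$
If the attempt is closed at stage $s$, we add the tag $2s+1$ to $B_k$. The family consists of $A$ and the sets $B_k$ that are created.

Let $H_k=\{z(k,y):y\in W_{q,s}\}$ if attempt $k$ is closed at stage $s$. Let $H_k=\{z(k,y):y\in W_q\}$ if it remains open forever, and $H_k=\emptyset$ if it is never opened. These sets are uniformly c.e.

**Stage 0:** Let $\sigma$ be empty and open attempt $0$.

**Stage $s>0$:** Let $k$ be the open attempt. Some closed attempts $j$ may be *waiting*, each with a string $\tau_j$.

*Step 1.* Suppose some waiting $j$ has $C_s{\upharpoonright}j\neq C_{s-1}{\upharpoonright}j$. The least such $j$ *acts*: append to $\sigma$ the string $\tau_j$, a listing of the finite set $H_j$, and a pause. All attempts cease to wait. Close $k$ and open $k+1$.

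*Step 2.* Otherwise, examine the first $s$ pairs $(\tau,y)$ with $\tau$ over $\mathrm{content}(\rho_k)\cup Z_k$. Look for one satisfying
$$z(k,y)\in W_{M(\rho_k\tau),s}\setminus\mathrm{content}(\tau)\qquad\text{and}\qquad y\notin W_{q,s}.$$
If there is one, take the first and set $\tau_k=\tau$ and $x_k=z(k,y)$. Close $k$, declare it waiting, and open $k+1$.

**Verification:** While attempt $j$ is open or waiting, $\sigma=\rho_j$. Each attempt acts at most once, and elements of $Z_j$ enter $A$ only when $j$ acts. Therefore
$$A\cap Z_j=\begin{cases}(\mathrm{content}(\tau_j)\cap Z_j)\cup H_j&\text{if }j\text{ acts},\\ \emptyset&\text{otherwise.}\end{cases}\tag{2}$$
In particular, $x_j\notin A$ whenever $x_j$ is defined.

Each $B_k$ has a decision procedure available when it is created, since membership of $2s+1$ is settled at stage $s$. To decide $A\cap Z_j$ from $C$, find $s$ with $C_s{\upharpoonright}j=C{\upharpoonright}j$. Attempt $j$ cannot act after stage $s$. Thus the family is uniformly computable from $C$.

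The set $A$ is also computable. If there are finitely many actions, it is finite. Otherwise, run the construction until some action occurs after $j$ was opened. From then on $j$ cannot act, so $A\cap Z_j$ is known.

*Condition (a).* A tag determines its set effectively, and at most two members have no tag. So the family is even TxtEx-learnable.

*Condition (b).* Let $W_q$ be coinfinite.

*Case 1: some attempt $k$ remains open forever.* Then $B_k$ has no tag. If $M$ learned it, some $\tau$ over $B_k$ would satisfy $W_{M(\rho_k\tau)}=B_k$. Choose $y\notin W_q$ with $z(k,y)\notin\mathrm{content}(\tau)$. Step 2 would eventually close the attempt, a contradiction. So $M$ fails on $B_k$.

*Case 2: infinitely many attempts act.* The limit of $\sigma$ is a text for $A$. For each acting $j$, the string $\rho_j\tau_j$ is an initial segment of this text, and $x_j\in W_{M(\rho_j\tau_j)}\setminus A$. These segments have unbounded length, so $M$ fails on $A$.

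*Case 3: every attempt is closed, but only finitely many act.* Almost every attempt $k$ is then closed by Step 2 after the last action, at a stage $s(k)$ that can be computed, and waits forever. Hence $C{\upharpoonright}k=C_{s(k)}{\upharpoonright}k$ for almost all $k$. This makes $C$ computable, so the case does not occur.

*Condition (c).* Let $D$ be the content of the input. If $D$ contains a tag, $N_{M,q}$ outputs a code for the corresponding $B_k$, or $0$ if there is none. Otherwise it outputs a code for
$$D\cup A\cup\bigcup\{H_j:D\cap Z_j\neq\emptyset\}.$$
Tagged members are clearly learned. On a text for $A$, every hypothesis codes $A$, by (2).

The remaining possibility is a text for $B_k$, where attempt $k$ stays open. Then $A=\mathrm{content}(\rho_k)$. By (2), once $D$ meets $Z_k$, the hypothesis codes $D\cup A\cup H_k\subseteq B_k$. If $W_q$ is cofinite, then $Z_k\setminus H_k$ is finite and is eventually contained in $D$. All later hypotheses are correct. ∎

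**Theorem 4.5.** *For every noncomputable c.e. set $C$, TxtBC-learnability is $\Sigma^0_5$-hard on $\mathrm{UNI}(C)\cap\mathrm{MEM}(\emptyset)$.*

*Proof.* Combine Lemmas 4.4 and 1.4 with (1) for $Q=\mathrm{COF}$. The sums inherit the effectivity properties stated in Lemma 4.4. ∎

These sums all satisfy TT, because their summands are learnable. With Theorem 4.1 we obtain a characterization of computability.

**Corollary 4.6.** *A c.e. set $C$ is computable if and only if every family in $\mathrm{UNI}(C)$ satisfying TT is TxtBC-learnable.*

## 5. TxtEx$^*$-Learning

The description in Theorem 3.1 compares a member of the family with an arbitrary c.e. set. To exploit the oracle, we compare members only with one another.

**Theorem 5.1.** *TxtEx$^*$-learnability has a $\Sigma^{0,C}_4$ description on $\mathrm{MEM}(C)$.*

*Proof.* We claim that a u.c.e. family $\{L_i\}$ is TxtEx$^*$-learnable if and only if some $M=M_m$ satisfies:

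- (i) $\mathrm{st}_M(L_i)$ exists for every $i$;
- (ii) whenever $\mathrm{st}_M(L_i)=\mathrm{st}_M(L_j)$, we have $L_i=^*L_j$.

Necessity follows from Theorem 1.2. Conversely, on input with content $D$ and length $t$, find the least $j\le t$ with $\mathrm{st}_M(L_{j,t},t)=\mathrm{st}_M(D,t)$. Output a fixed code for $L_j$, or $0$ if there is no such $j$. On a text for $L_i$, condition (i) makes this search converge to the least $j$ with $\mathrm{st}_M(L_j)=\mathrm{st}_M(L_i)$. Condition (ii) makes the limit correct.

Condition (i) is $\Pi^0_3$. On $\mathrm{MEM}(C)$, the relation $L_i=^*L_j$ is equivalent to
$$(\forall c,d)\Bigl[\Phi^C_c=\chi_{L_i}\wedge\Phi^C_d=\chi_{L_j}\to(\exists n)(\forall x>n)\,\neg\bigl(\Phi^C_c(x){\downarrow}\neq\Phi^C_d(x){\downarrow}\bigr)\Bigr].$$
The bracket is $\Sigma^{0,C}_2$, so (ii) is $\Pi^{0,C}_3$. Quantifying over $m$ gives the result. ∎

**Theorem 5.2.** *For every c.e. set $C$, TxtEx$^*$-learnability is $\Sigma^{0,C}_4$-hard on $\mathrm{UNI}(C)$.*

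*Proof.* Let $Q=\mathrm{FIN}^C$. The set $Y_q$ of Lemma 1.5 is cofinite exactly when $q\in Q$. Obtain $\mathcal F_{M,q}$ from Lemma 3.2 with $V=\mathbb N$ and $U=Y_q$. These families are uniformly c.e. and uniformly computable from $C$, and they satisfy (a) and (b) of Lemma 1.4.

If $q\in Q$, every member is a finite variant of $\mathbb N\oplus\emptyset$, so a constant learner gives (c). Now use (1) with $X=C$. ∎

**Corollary 5.3.** *Let $C$ be c.e. On $\mathrm{UNI}(C)$, TxtEx$^*$-learnability has a $\Sigma^0_4$ description if and only if $C'''\equiv_T\emptyset'''$. It is $\Sigma^0_5$-hard if and only if $C'''\equiv_T\emptyset^{(4)}$.*

*Proof.* By Theorems 5.1 and 5.2, the two properties are equivalent to $C^{(4)}\le_m\emptyset^{(4)}$ and $\emptyset^{(5)}\le_m C^{(4)}$, respectively. Recall that $X'\le_m Y'$ if and only if $X\le_T Y$. ∎

## 6. Arithmetic Families

The descriptions for $\mathrm{AR}_n$ appear in Theorems 2.1, 3.1 and 4.2. Taking $C=\emptyset'$ in the preceding sections gives the lower bounds that do not depend on $n$. The next theorem supplies the others.

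**Theorem 6.1.** *On $\mathrm{AR}_n$, learnability under each of the four criteria is $\Sigma^0_{n+1}$-hard, and TT is $\Pi^0_{n+2}$-hard.*

*Proof.* Fix a criterion, and fix $q\notin Q$ in its construction above. This gives uniformly c.e. learnable families $\mathcal F_M$ such that $M$ does not learn $\mathcal F_M$.

Any $\Sigma^0_{n+1}$ predicate has the form "$U_e$ is finite", with $U_e$ uniformly $\Sigma^0_n$. Take the sum of the families $\mathcal F_{M^b_m}$ over all $b=\langle k,m\rangle$ with $m\le k$ and $k\in U_e$. It has a $\Sigma^0_n$ set of indices, uniformly in $e$. If $U_e$ is finite, it is a finite sum of learnable families. If $U_e$ is infinite, it defeats every $M_m$.

Any $\Pi^0_{n+2}$ predicate has the form "$U_{e,b}$ is finite for all $b$", with $U_{e,b}$ uniformly $\Sigma^0_n$. The sum of the families $\{\mathbb N\}\cup\{[0,k]:k\in U_{e,b}\}$ satisfies TT exactly when this predicate holds. ∎

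## 7. Grammars and Transducers

The relations computed by finite transducers are called *rational*. We use the following standard facts, all of which are effective [7].

- Rational relations include products of regular sets. They are closed under union, concatenation, inversion and restriction to a regular domain. They send regular sets to regular sets.
- A relation decided by a deterministic two-tape automaton with endmarkers is rational, and so is its complement.
- If $\rho$ is rational and $\dagger$ is a new letter, then $\{u\dagger v^{\mathrm{rev}}:(u,v)\in\rho\}$ is linear.
- Linear languages are closed under union and under concatenation with a regular language on either side.

We encode computations in the manner of Hartmanis [13] and Baker and Book [2]. Let $Z$ be a deterministic one-tape Turing machine with initial configurations $1^m01^kq_0$, where $q_0$ is the start state. Write $c^+$ for the successor of a configuration $c$, undefined if $c$ is halting. A *list* is a word $c_0\#\cdots c_t\#$ of configurations, with $t\ge0$. Let $\Gamma$ be the alphabet of lists. A *history* is the list of a complete halting run.

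Let $E$ relate $c_0\#\cdots c_t\#$ to $d_0\#\cdots d_t\#$ when $d_0$ is initial, $c_t$ is halting, and $d_{i+1}=c_i^+$ for all $i<t$. Then $(w,w)\in E$ exactly when $w$ is a history. Since $c$ and $c^+$ differ only near the state symbol, a deterministic two-tape automaton decides $E$. Thus $E$ and its complement are rational.

The first result transfers every lower bound from DEC to LIN.

**Theorem 7.1.** *From a decision procedure for $\mathcal F=\{L_i\}$ one can compute a linear grammar whose family agrees with $\mathcal F$ on TT and on learnability under each of the four criteria.*

*Proof.* Let $Z$ halt exactly on the inputs $1^n0$. On such an input it stops with its head at the left end of a tape consisting of:

- the block $\mathtt a1^n\bar{\mathtt a}$;
- a block $\mathtt b1^x\bar{\mathtt b}$ for each $x\le n$ with $x\in L_n$;
- a block $\mathtt c1^i\bar{\mathtt c}$ for each $i<n$ with $n\in L_i$.

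Let $h_n$ be its history. Put $w_n=h_n\dagger h_n^{\mathrm{rev}}$ and $\Delta=\Gamma\cup\{\dagger\}$. The languages
$$V_1=\{u\dagger u^{\mathrm{rev}}:u\in\Gamma^*\},\qquad V_2=\{u\dagger v^{\mathrm{rev}}:(u,v)\in E\}$$
are linear and have linear complements. Their intersection is $V=\{w_n:n\in\mathbb N\}$, whose complement is therefore also linear.

Put $T=(\Gamma\setminus\{\#\})^*\,\#\,\dagger\,\Gamma^*$ and
$$J=\bigcup_k\Gamma^*\,\mathtt b1^k\bar{\mathtt b}\,T\diamond\Gamma^*\,\mathtt a1^k\bar{\mathtt a}\,T\ \cup\ \bigcup_k\Gamma^*\,\mathtt a1^k\bar{\mathtt a}\,T\diamond\Gamma^*\,\mathtt c1^k\bar{\mathtt c}\,T.$$
Each half matches one pair of unary blocks and is otherwise regular, so $J$ is linear. The factors $T$ confine the matched blocks to final configurations. Hence
$$w_i\diamond w_x\in J\iff x\in L_i.$$
The first half accounts for $x\le i$, and the second for $x>i$.

Extend $\Delta$ to $\Sigma$ by four markers $p_1,\bar p_1,p_2,\bar p_2$. Take a linear grammar for
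$$J\ \cup\ (\Sigma^*\setminus V)\diamond\Delta^*\ \cup\ \Sigma^*\diamond(\Delta^*\setminus V)\ \cup\ \bigcup_{r=1,2}\bigl(V_r\diamond p_r\ \cup\ (\Sigma^*\setminus V_r)\diamond\bar p_r\bigr).$$
The member indexed by $w_i$ is
$$L_i'=\{p_1,p_2\}\cup(\Delta^*\setminus V)\cup\{w_x:x\in L_i\}.$$
There are at most three other members. Each consists of $\Delta^*$ and its own pair of markers, different from $\{p_1,p_2\}$. A learner can wait for both markers before proceeding, so these members affect none of the five properties.

Finally, $L_i'$ is obtained from $L_i$ by a computable injection and the addition of a fixed computable set disjoint from its range. Texts and hypotheses therefore translate effectively in both directions. The translations preserve inclusion, equality and finite difference, which proves the claim. ∎

For a transducer, the members $R(w)$ are effectively regular. Inclusion, equality and $=^*$ between them are thus decidable, and the complexity falls further.

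**Theorem 7.2.** *On $\mathrm{RAT}$, TxtFin-learnability has a $\Pi^0_2$ description. The other four properties have $\Pi^0_3$ descriptions.*

*Proof.* Being a tell-tale for $R(w)$ is $\Pi^0_1$, so TT is $\Pi^0_3$. If TT holds, the least tell-tale $D_w$ is computable in the limit. Following Angluin [1], at time $t$ choose the least of the first $t$ words $w$ such that the data contain the current approximation to $D_w$ and lie in $R(w)$. Conjecture $R(w)$. On a text for a member $L$, this converges to the least $w$ with $D_w\subseteq L\subseteq R(w)$, and then $R(w)=L$.

So TT, TxtEx and TxtBC coincide on RAT. The same argument shows that TxtEx$^*$-learnability is equivalent to the $\Pi^0_3$ condition that all members have $*$-tell-tales.

We claim that TxtFin-learnability is equivalent to the conjunction of:

- (i) no member properly contains another;
- (ii) for each $u$ there is a finite $D\subseteq R(u)$ such that $D\subseteq R(w)$ implies $R(w)\subseteq R(u)$, for all $w$.

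The data on which a TxtFin-learner commits to a member lie in no other member. This gives (i) and (ii).

For given $u$ and $D$, the implication in (ii) says that the regular sets $\bigcap_{y\in D}R^{-1}(y)$ and $R^{-1}(\overline{R(u)})$ are disjoint, which is decidable. If (i) and (ii) hold, a learner searches for such a pair $(u,D)$ with $D$ contained in its data, and commits to $R(u)$. This proves the claim, and it also shows that the conjunction is $\Pi^0_2$. ∎

**Theorem 7.3.** *On $\mathrm{RAT}$, TxtFin-learnability is $\Pi^0_2$-hard. The other four properties are $\Pi^0_3$-hard.*

*Proof.* Let $\ell(w)$ be the number of leading $1$s of $w\in\Gamma^*$. The map $w\mapsto\dagger1^{\ell(w)}$ is rational.

*The $\Pi^0_3$ bound.* Write the predicate as $(\forall m)\,g(e,m)\in\mathrm{FIN}$. Let $Z$ halt on $1^m01^k$ exactly when $k\in W_{g(e,m)}$. The relation
$$R(w)=\{\dagger1^{\ell(w)}\}\cup\{y\diamond1^j: y\in\Gamma^*,\ j\in\mathbb N,\ (y\ne w\text{ or }(w,y)\notin E)\}$$
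is rational. Put $A_m=\{\dagger1^m\}\cup\Gamma^*\diamond1^*$. If $w$ is a history, then $R(w)=A_{\ell(w)}\setminus(w\diamond1^*)$. Otherwise $R(w)=A_{\ell(w)}$. In particular, every $A_m=R(1^m)$ is a member.

If the predicate holds, each tag $\dagger1^m$ belongs to only finitely many members. Thus TT holds, and the family is TxtEx-learnable by the proof of Theorem 7.2. All four properties follow.

Otherwise there is an $m$ with infinitely many histories $w$ satisfying $\ell(w)=m$. Every finite subset of $A_m$ lies in $R(w)$ for one of these, and $A_m\setminus R(w)$ is infinite. So $A_m$ has no $*$-tell-tale, and all four properties fail.

*The $\Pi^0_2$ bound.* Choose $Z$ so that the predicate says that $Z$ halts on $1^m0$ for every $m$. Let $y_{m,t}$ be the list of the first $t+1$ configurations of that run, when they exist. Let $S(w)$ consist of the words $y\in\Gamma^*$ satisfying at least one of the following:

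- $y$ is not a list;
- $y$ is not a prefix of $w$;
- $y=c_0\#\cdots c_t\#$, and $w$ begins with $d\#c_0^+\#\cdots c_t^+\#$ for some configuration $d$.

Each alternative is rational. So is the relation
$$R(w)=\begin{cases}\{\dagger1^{\ell(w)},\ \diamond w\}\cup S(w)&\text{if }w\in1^*0q_0\#\Gamma^*,\\ \{\dagger1^{\ell(w)}\}\cup\Gamma^*&\text{otherwise.}\end{cases}$$
Now let $A_m=\{\dagger1^m\}\cup\Gamma^*$, which equals $R(1^m)$.

If $y_{m,t}$ is a prefix of $w$ and belongs to $S(w)$, then $y_{m,t+1}$ exists and is a prefix of $w$. Suppose the run on $1^m0$ halts after $t$ steps, and put $D_m=\{y_{m,0},\dots,y_{m,t}\}$. By induction, no $w$ beginning with $y_{m,0}$ has $D_m\subseteq S(w)$.

If all runs halt, the following is therefore a TxtFin-learner. On seeing $\diamond w$, commit to $R(w)$. On seeing $\dagger1^m$ and all of $D_m$, commit to $A_m$.

If the run on $1^m0$ does not halt, every finite subset of $\Gamma^*$ lies in $S(y_{m,t})$ for all large $t$. Every finite subset of $A_m$ then lies in a different member, so the family is not TxtFin-learnable. ∎

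Together with the translations following Definition 1.6, this completes the proof of the Main Theorem.

## 8. Conclusion

The four problems of [4] depend on the presentation in three ways. TxtFin and TxtEx reach their full u.c.e. complexity on linear grammars. TxtBC falls to $\Pi^0_4$ inside uniformly computable families and returns to $\Sigma^0_5$ below every noncomputable c.e. set. TxtEx$^*$ follows the fourth jump of the oracle exactly.

Lemma 1.5 uses the enumerability of $C$, and we have not determined the complexity of TxtEx$^*$ below an arbitrary oracle. It would also be interesting to carry out this classification for the tolerant criteria of Cipriani, Ritter and San Mauro [9], which replace $=^*$ by other equivalence relations.
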